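\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,titlesec}
\usepackage[margin=3cm]{geometry}
\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[proposition]
\newtheorem{lemma}{Lemma}[section]
\titleformat{\section}{\centering\large\bfseries}{\S\arabic{section}}{1em}{}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf The second-order term in the exponential maximal inequality for negatively associated random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{135mm}
{\bf\small Abstract.} {\small
Let $X_1,\dots,X_n$ be negatively associated with $\E e^{X_i}\le1$, and let $S_k=X_1+\dots+X_k$. We prove that the supremum of $\PP(\max_kS_k\ge x)$ over all $n$ and all such sequences is
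\[
e^{1-x}\Big(1-\frac{\pi^2}{2x^2}+o(x^{-2})\Big),\qquad x\to\infty .
\]
For $n$ summands, the best constant in front of $e^{-x}$ that is valid for all $x$ falls short of $e$ by a quantity of exact order $n^{-2/3}$. The lower bounds come from an explicit example in which all summands but the first are independent. The upper bounds are strictly smaller than the bound $e^{1-x}$ that follows from Shao's comparison theorem. These results show how far the maximal inequality behind W.~Zhang's deviation bounds can be improved.}
\end{minipage}
\end{center}

\section{Introduction}

Following Joag-Dev and Proschan \cite{JP}, we call $X_1,\dots,X_n$ negatively associated (NA) if two bounded nondecreasing functions of disjoint groups of these variables never have positive covariance. The property is preserved by taking independent unions, and by taking nondecreasing functions of disjoint groups \cite{JP}.

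Maximal inequalities for NA sums have a long history. Matu\l a \cite{Mat} proved one of Kolmogorov's type, Su et al.\ \cite{Su} obtained moment bounds, and L.-X.~Zhang \cite{LXZ} treated random fields. The main general tool is due to Shao \cite{Shao}. Let $X_1^*,\dots,X_n^*$ be independent of each other and of the $X_i$, with $X_i^*$ distributed as $X_i$. Write $S_k$ and $S_k^*$ for the partial sums, with $S_0=S_0^*=0$. Then
\begin{equation}\label{shao}
\E f(S_n)\le\E f(S_n^*),\qquad \E f\big(\max_{1\le k\le n}S_k\big)\le\E f\big(\max_{1\le k\le n}S_k^*\big)
\end{equation}
for every nonnegative nondecreasing convex $f$ for which the right-hand sides are finite.

W.~Zhang \cite{Zhang} used \eqref{shao} to derive NA versions of the inequalities of Fuk--Nagaev, Bernstein, Rio and others. Their exponential terms all come from one argument, a bound on a fractional moment of the maximum of a supermartingale. For NA variables with $\E e^{X_i}\le1$ it gives
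\begin{equation}\label{zhang}
\PP\big(\max_{1\le k\le n}S_k\ge x\big)\le(1-\alpha)^{-1}e^{-\alpha x},\qquad0<\alpha<1 .
\end{equation}
For $x>1$ the best choice of $\alpha$ yields $xe^{1-x}$. This can be lowered to $e^{1-x}$ by combining \eqref{shao} with a tail comparison that goes back to Kemperman (see \cite[Chapter 25]{SW}, Pinelis \cite{Pin} and Bentkus \cite{Ben}). We do not claim that step as new. For independent variables the bound is $e^{-x}$, by the inequality of Ville \cite{Ville}, known in ruin theory as Lundberg's inequality. Chi, Ramdas and Wang \cite{CRW} observed that under negative dependence the bound $e^{-x}$ survives at a fixed time. Ming et al.\ \cite{Ming} proved Ville's inequality for demi-supermartingales, a class that need not contain $(e^{S_k})$ in the NA case.

In this paper we determine how far \eqref{zhang} can be improved. For real $x$ let
\[
C_n(x)=\sup e^x\,\PP\big(\max_{1\le k\le n}S_k\ge x\big),
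\]
where the supremum is over all NA sequences of length $n$ with $\E e^{X_i}\le1$. Put $C(x)=\sup_nC_n(x)$ and $C_n=\sup_xC_n(x)$. We show that
\[
C(x)=e\Big(1-\frac{\pi^2}{2x^2}+o(x^{-2})\Big)\quad(x\to\infty),\qquad\qquad e-C_n\asymp n^{-2/3}.
\]

In the example behind the lower bounds, the first summand is a decreasing function of the others. It looks ahead, and starts the walk at a height from which it tends to reach $x$ with no overshoot. For the sharp upper bound we show that every nearly extremal sequence climbs the last unit below $x$ no faster than this example does, as measured by an intrinsic clock. We then use this speed limit by bending the boundary. In both directions the constant $\pi^2/2$ comes from a Riccati equation, much as in the cutoff correction of Brunet and Derrida \cite{BD}.

\section{Sharp deviation inequalities}

We begin with two lemmas. For a real level $u$ put $F_0=0$ and
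\[
F_k=\big(\max_{1\le l\le k}S_l-u\big)^+,\qquad D_k=S_k-u-F_k,\qquad W_k=\max_{k\le l\le n}(S_l-S_k).
\]
Then $D_0=-u$ and
\begin{equation}\label{rec}
F_k-F_{k-1}=(D_{k-1}+X_k)^+,\qquad D_k=\min(D_{k-1}+X_k,0).
\end{equation}
Thus $D_k$ is a nondecreasing function of $X_1,\dots,X_k$, while $W_k$ is a nondecreasing function of $X_{k+1},\dots,X_n$. The process $F_k+e^{D_k}$ below is of the type introduced by Az\'ema and Yor \cite{AY}.

\begin{lemma}\label{L1}
If $X_1,\dots,X_n$ are NA and $\E e^{X_i}<\infty$ for all $i$, then
\begin{equation}\label{step}
\E(F_k-F_{k-1})+\E e^{D_k}+\tfrac12\E(F_k-F_{k-1})^2\le\E e^{X_k}\,\E e^{D_{k-1}} .
\end{equation}
If $\E e^{X_i}\le1$ for all $i$, then for $0\le j\le k\le n$ and all real $z$,
\begin{equation}\label{cut}
\E F_k+\E e^{D_k}\le e^{-u},\qquad\E(W_k+z)^+\le e^z,\qquad\E(D_j+W_k+z)^+\le e^z\,\E e^{D_j}.
\end{equation}
In particular, $C_n(x)\le e$.
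\end{lemma}

\begin{proof}
Apply the inequality $y^++e^{\min(y,0)}+\frac12(y^+)^2\le e^y$ to $y=D_{k-1}+X_k$. Since the pair $(D_{k-1},X_k)$ is NA, this gives \eqref{step}. Summation gives the first bound in \eqref{cut}. The second is the first applied to $(0,X_{k+1},\dots,X_n)$ with $u=-z$. The third follows from the second and \eqref{shao} for the pair $(D_j,W_k)$. Finally, for $u=x-1$ we have $\PP(\max_kS_k\ge x)\le\E F_n\le e^{1-x}$.
\end{proof}

\begin{lemma}\label{L2}
The function $C_n(x)$ is nondecreasing in $x$.
\end{lemma}

\begin{proof}
Let $y>0$ and $0<p<1$. Add to $X_1$ an independent variable $Y$ that equals $y$ with probability $pe^{-y}$ and $\ln(1-p)$ otherwise. The sequence remains NA and $\E e^Y\le1$. Hence $C_n(x+y)\ge pC_n(x)$. Let $p\to1$.
\end{proof}

\subsection{A lower bound}

\begin{proposition}\label{P1}
Let $0<\eta<1/2$. There is $x_0(\eta)$ such that, for $x\ge x_0(\eta)$ and $n\ge3x$,
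\begin{equation}\label{lower}
C_{n+1}(x)\ge\big(1-4(e-1)^{-\eta x}\big)\exp\Big\{1-\frac{\pi^2}{2(1-2\eta)^2x^2}-\frac{2x}{n}\Big\}.
\end{equation}
The bound is obtained from sequences that take finitely many values and in which all summands but the first are independent.
\end{proposition}

\begin{remark}
The example is built from a window of length $a$, and the gain over the independent case is roughly $e^a/a$. This function has its minimum $e$ at $a=1$. The window length has to pass through $1$, and the term $\pi^2/(2x^2)$ is the price of doing so within a distance $x$.
\end{remark}

\begin{proof}
\emph{The sequence.} Let $h=x/n$, and let $\xi_1,\dots,\xi_n\in\{0,1\}$ be independent with $\PP(\xi_i=1)=e^{-h}$. Let $b_0\le\dots\le b_n$ be integers with $0\le b_j\le j$, to be chosen later. Call $j$ \emph{open} if $\xi_i=1$ for all $i$ with $b_j<i\le j$. The index $0$ is always open. Let $T$ be the largest open index; it is a nondecreasing function of $\xi$. Put
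\[
V=\E e^{x-hT}\ge1,\qquad\Omega=\{\xi_i=1\text{ for all }i\le T\}.
\]
For $L>0$ define
\[
X_0=x-hT-\ln V,\qquad X_i=h\xi_i-L(1-\xi_i)-e^{-L}\quad(1\le i\le n).
\]
Then $\E e^{X_i}\le1$ for $0\le i\le n$.

This sequence is NA. Indeed, let $f$ and $g$ be nondecreasing functions of disjoint groups, where $g$ depends on $(X_i)_{i\in B}$ and $0\notin B$. Condition on $(\xi_i)_{i\notin B}$. Then $f$ is nonincreasing and $g$ is nondecreasing in $(\xi_i)_{i\in B}$. By Harris' inequality \cite{Har}, monotone functions of independent variables with opposite directions have nonpositive covariance. The conditional mean of $g$ is constant, so $\mathrm{Cov}(f,g)\le0$.

On $\Omega$ we have $X_0+\dots+X_T\ge x-\ln V-ne^{-L}$. Using Lemma \ref{L2} and letting $L\to\infty$, we get
\begin{equation}\label{ratio}
C_{n+1}(x)\ge e^x\,\PP(\Omega)/V .
\end{equation}

\emph{An identity.} Let $m_i=\PP(\Omega\cap\{T=i\})$. We claim that
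\[
e^{-hb_j}\,\PP(T<j)=\sum_{b_j\le i<j}m_i,\qquad1\le j\le n .
\]
The event $\{T<j\}$ depends only on the $\xi_i$ with $i>b_j$. So the left side is the probability that $T<j$ and $\xi_i=1$ for all $i\le b_j$. On this event $b_j$ is open, so $T\ge b_j$. Also $b_T\le b_j$, so $\Omega$ occurs. The reverse inclusion is clear, and the claim follows. Consequently
\[
\E e^{-hT}=e^{-x}+(e^h-1)\sum_{j=1}^ne^{-hj}\,\PP(T<j)=e^{-x}+\sum_im_iK_i,
\]
where
\[
K_i=(e^h-1)\sum_{j\le n:\ b_j\le i<j}e^{-h(j-b_j)} .
\]
Hence $V\le1+e^x\PP(\Omega)\max_iK_i$, and \eqref{ratio} gives
\begin{equation}\label{ratio2}
C_{n+1}(x)\ge\frac{1-1/V}{\max_iK_i}.
\end{equation}

\emph{Choice of the windows.} Put
\[
\omega=\frac{\pi}{(1-2\eta)x},\qquad s(a)=\min\{(a-1)^2+\omega^2,\gamma^2\}.
\]
Here $\gamma\in(0,1)$ depends only on $\eta$, and is so small that $(1-\eta)e^{6\gamma}(1+\gamma^2)\le1-\eta/2$ and
\begin{equation}\label{gam}
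\tfrac12(1-\eta/2)\,a\,s(a)\le a-1-\ln a+\omega^2/2,\qquad0<a\le3 .
\end{equation}
Such a choice is possible. In a neighbourhood of $a=1$ depending on $\eta$, \eqref{gam} holds because $a-1-\ln a\sim(a-1)^2/2$. Outside it, the left side is at most $3\gamma^2/2$ and $a-1-\ln a$ is bounded away from zero.

Let $d(0)=0$, let $d'=(1-\eta)s(d)$ until $d$ reaches $3$, and let $d=3$ afterwards. The value $3$ is reached by the time
\[
(1-\eta)^{-1}(\pi/\omega+3/\gamma^2),
\]
which is at most $(1-\eta)x$ for large $x$. The function $t-d(t)$ increases from $0$, so we may take $b_j=\lceil j-d(jh)/h\rceil$.

Fix $i$ and put $z=ih$. Let $y$ solve $y-d(y)=z$, and put $a=d(y)$. Then $b_j\le i<j$ means $z<jh\le y$. Also $h(j-b_j)\ge d(jh)-h$. Since $d$ is nondecreasing,
\[
K_i\le e^{2h}\int_z^ye^{-d(t)}\,dt .
\]
We may suppose $a>0$. Since $|s'|\le2\gamma$, the function $\ln s(d(t))$ is $2\gamma$-Lipschitz. So on $[z,y]$ we have $d'\le p:=(1-\eta)e^{6\gamma}s(a)$. Note that $pa/12\le\gamma^2$. Using $\sinh w\le we^{w^2/6}$ and then \eqref{gam}, we obtain
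\[
\int_z^ye^{-d(t)}\,dt\le e^{-a}\,\frac{e^{pa}-1}{p}\le a\exp\Big\{-a+\frac{pa}2(1+\gamma^2)\Big\}\le e^{-1+\omega^2/2}.
\]
Thus $\max_iK_i\le\exp\{-1+\omega^2/2+2h\}$.

It remains to bound $V$ from below. Let $j_0=\lceil(1-\eta)n\rceil$. For $j\ge j_0$ we have $j-b_j=\lfloor3/h\rfloor\ge2\lceil1/h\rceil$, because $h\le1/3$. Cut $(b_{j_0},n]$ into consecutive groups of $\lceil1/h\rceil$ indices and discard the remainder. There are at most $\eta x+3$ groups, and every window $(b_j,j]$ with $j\ge j_0$ contains one. If each group contains a zero, then $T<j_0$. Therefore
\[
V\ge e^{\eta x}(1-e^{-1})^{\eta x+3}\ge\tfrac14(e-1)^{\eta x},
\]
and \eqref{ratio2} gives \eqref{lower}.
\end{proof}

\subsection{A fixed number of summands}

\begin{proposition}\label{P2}
There is an absolute constant $K$ such that, for all $n\ge1$,
\[
\tfrac1{26}\,n^{-2/3}\le1-C_n/e\le Kn^{-2/3}.
\]
\end{proposition}

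\begin{remark}
The maximal inequality therefore holds with a constant smaller than $e$ for each fixed $n$, but with no such constant for all $n$. We have not determined whether $n^{2/3}(e-C_n)$ converges.
\end{remark}

The following notation is used here and in the next subsection. By Lemma \ref{L2}, it suffices to prove upper bounds for $x\ge1$. Adding nonnegative constants to the $X_i$, we may assume that $\E e^{X_i}=1$. Take $u=x-1$. Let $\mu=e^u\PP$, and write $\mu(Y)$ for the integral of $Y$. Put
\[
A=\{F_n\ge1\},\qquad\mu(A)=1-\eps,\qquad\tau_v=\min\{k\ge1:S_k\ge x-v\},\qquad\tau=\tau_0 .
\]
Our aim is to bound $\eps$ from below. Define
\begin{gather*}
A_k=A\cap\{\tau>k\},\qquad G_k=\min(F_k,1)\1_A,\qquad g_k=G_k-G_{k-1},\\
a_k=\mu(\1_A-G_k),\qquad q_k=\mu(e^{D_k}),\qquad\lambda_k=q_{k-1}-q_k-\mu(F_k-F_{k-1}).
\end{gather*}
We have $0\le g_k\le F_k-F_{k-1}$. Since $D_k\le0$, we also have $F_n-F_k=(D_k+W_k)^+$. By \eqref{step}, $\lambda_k\ge0$, so $1=q_0\ge q_1\ge\dots\ge q_n$.

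\begin{lemma}\label{L3}
We have $q_n+\sum_k\lambda_k\le\eps$ and $\sum_k\mu(g_k^2)\le2\eps$. Moreover, for every $k$,
\begin{equation}\label{straddle}
a_k\le q_k\le a_k+\eps,\qquad\mu(G_k\1_{A_k})\le4\sqrt\eps .
\end{equation}
\end{lemma}

\begin{proof}
Telescoping gives $q_k=\mu(F_n-F_k)+q_n+\sum_{i>k}\lambda_i$. For $k=0$ this reads
\[
\eps=\mu(F_n-\1_A)+q_n+\sum_i\lambda_i,
\]
and all the terms are nonnegative. By \eqref{step}, $\mu(g_k^2)\le2\lambda_k$. The bounds on $q_k$ follow from
\[
\1_A-G_k\le F_n-F_k\le(\1_A-G_k)+(F_n-\1_A).
\]

On $A_k$ we have $D_k+W_k\ge1-G_k$, and $\1_A-G_k$ vanishes outside $A_k$. So \eqref{cut} gives, for $0<z\le1$,
\[
a_k+z\mu(A_k)\le e^zq_k\le e^z(a_k+\eps).
\]
Since $\mu(A_k)=a_k+\mu(G_k\1_{A_k})$, it follows that $z\mu(G_k\1_{A_k})\le z^2+3\eps$. Take $z=\sqrt\eps$, or let $z\to0$ if $\eps=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
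The inequality on the right follows from Proposition \ref{P1} with $\eta=1/4$ and $x=n^{1/3}$. For the other one, note that $g_k=0$ outside $A_{k-1}$. By the Cauchy--Schwarz inequality and Lemma \ref{L3},
\[
1-\eps=\mu(G_n^2)=\sum_k\mu(2G_{k-1}g_k+g_k^2)\le2\big(4n\sqrt\eps\cdot2\eps\big)^{1/2}+2\eps .
\]
Hence $\eps\ge1/6$ or $\eps\ge(128n)^{-2/3}$. In both cases $\eps\ge n^{-2/3}/26$.
\end{proof}

\subsection{The second-order term}

\begin{proposition}\label{P3}
As $x\to\infty$,
\begin{equation}\label{main}
C(x)=e\Big(1-\frac{\pi^2}{2x^2}+o(x^{-2})\Big).
\end{equation}
\end{proposition}

\begin{remark}
By \eqref{shao}, $\max_kS_k$ is dominated in the increasing convex order by a standard exponential variable. For $x\ge1$, so is the variable that equals $x$ with probability $e^{1-x}$ and $0$ otherwise. This domination therefore gives nothing below $e^{1-x}$. The proof also uses the negative dependence between a block of summands and the summands on both sides of it.
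\end{remark}

We measure time by the clock
\[
t_k=-2\sum_{i\le k}\ln\E e^{X_i/2},
\]
which is finite and nondecreasing. On $A$, put $\Delta_v=t_\tau-t_{\tau_v}$. The next lemma is the speed limit mentioned in the introduction.

\begin{lemma}\label{L4}
Fix $v,\eta_0\in(0,1)$. Then $\mu(A\cap\{\Delta_v<v-\eta_0\})\to0$ as $\eps\to0$, uniformly in $n$, in $x\ge1$ and in the law of the sequence.
\end{lemma}

\begin{proof}
We argue along an arbitrary family of sequences with $\eps\to0$. For a block of indices $I=(j,k]$, put
\begin{gather*}
|I|=t_k-t_j,\qquad G_I=G_k-G_j,\qquad\lambda_I=\sum_{i\in I}\lambda_i,\\
Z_I=S_k-S_j,\qquad Z_I^*=S_k^*-S_j^*,\qquad B_I^*=\max_{j\le l\le k}(S_l^*-S_j^*).
\end{gather*}
We call $|I|$ the duration of $I$. For $w\ge0$ and $b>0$, put
\[
\phi_I(w)=\mu\big((D_j+B_I^*-w)^+\big),\qquad\rho_I(b)=\max_{j<l\le k}\PP(B^*_{(l,k]}\ge b).
\]
Thus $\rho_I=0$ if $I$ has at most one element. By \eqref{cut}, $\phi_I(0)\le q_j\le1$. By \eqref{shao} for $(D_j,X_{j+1},\dots,X_k)$,
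\[
\mu\big((G_I-w)^+\big)\le\phi_I(w).
\]

For $\kappa>0$, the \emph{$\kappa$-partition} of $I$ is the list $J_1,\{i_1\},J_2,\{i_2\},\dots,J_N$ defined as follows. The block $J_r$ is the longest initial part of what remains, possibly empty, with $|J_r|\le\kappa$, and $i_r$ is the next index. Each $J_r\cup\{i_r\}$ with $r<N$ has duration greater than $\kappa$. So there are at most $2|I|/\kappa+1$ pieces.

\medskip
\emph{Step 1: overshoots.} We show that, for $w\ge0$ and $b,\eta>0$,
\begin{equation}\label{over}
\phi_I(w+b+\eta)\le\rho_I(b)\,\phi_I(w)+2\lambda_I/\eta .
\end{equation}
Run the recursion \eqref{rec} with $X_i^*$ in place of $X_i$ for $i\in I$. Call the result $F_i^*,D_i^*$, and put $f_i=F_i^*-F_{i-1}^*$. Let $\mathcal E$ be an independent standard exponential variable, so that $\E(y+\mathcal E)^+=e^y$ for $y\le0$. Applying \eqref{shao} to $(D_j,X_{j+1},\dots,X_k,\mathcal E)$ with $f(y)=y^+$, we get
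\[
\mu(F_k-F_j+e^{D_k})\le\mu(F_k^*-F_j+e^{D_k^*}).
\]
Together with \eqref{step} for the modified sequence, this gives $\sum_{i\in I}\mu(f_i^2)\le2\lambda_I$.

Let $Q=F_k^*-F_j=(D_j+B_I^*)^+$. On $\{Q>y\}$, let $l=l(y)$ be the first index with $F_l^*-F_j>y$. If $Q>y+b+\eta$, then $f_l>\eta$ or $B^*_{(l,k]}\ge b$. By independence,
\[
\mu(Q>y+b+\eta)\le\rho_I(b)\,\mu(Q>y)+\mu(Q>y,\ f_{l(y)}>\eta).
\]
Integrate over $y>w$. The last term contributes at most $\sum_i\mu(f_i\1_{\{f_i>\eta\}})\le2\lambda_I/\eta$, and \eqref{over} follows.

\medskip
\emph{Step 2: no short block carries much of the crossing.} We show that
\begin{equation}\label{diffuse}
\mu(G_I)\to0\quad\text{uniformly over singletons and blocks with }|I|\le1 .
\end{equation}
We have $\E(e^{Z_I^*/2}-1)^2=2-2e^{-|I|/2}\le|I|$. Hence $\PP(|Z_I^*|\ge\eta)\le K_\eta|I|$, where $K_\eta=(1-e^{-\eta/2})^{-2}$. Stopping at the first passage above $b+\eta$ gives Ottaviani's inequality:
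\begin{equation}\label{ott}
\PP(B_I^*\ge b+\eta)\le2\,\PP(Z_I^*\ge b)\qquad\text{if }K_\eta|I|\le1/2 .
\end{equation}
It follows that $\rho_I(1/8)\le K|I|$ for all $I$, with an absolute constant $K$.

Since $0\le G_j\le G_k\le1$,
\[
G_I(1-G_I)\le G_j(1-G_j)+G_k(1-G_k),\qquad G_I\le2G_I(1-G_I)+2(G_I-\tfrac12)^+ .
\]
Also $G_k(1-G_k)\le G_k\1_{A_k}$. Use \eqref{straddle}, and apply \eqref{over} twice with $b=\eta=1/8$. This gives
\[
\mu(G_I)\le16\sqrt\eps+64\eps+2\rho_I(1/8)^2,
\]
which settles singletons. For $|I|\le1$, summing over the $\kappa$-partition gives
\[
\mu(G_I)\le o(1)+2K^2\kappa^2(2/\kappa+1).
\]
As $\kappa$ is arbitrary, \eqref{diffuse} follows.

\medskip
\emph{Step 3: a block rarely gains more than its duration.} Fix $\gamma\in(0,1)$ and suppose $\eps<\gamma$. Let $m<n$ be the last index with $q_m\ge\gamma$. We show that, for each $\eta\in(0,1)$,
\begin{equation}\label{degen}
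\PP(Z_I^*\ge|I|+\eta)\to0\quad\text{uniformly over }I\subset(0,m]\text{ with }|I|\le1 .
\end{equation}
Choose any such block $I=(j,k]$ for each sequence in the family, and write $Z=Z_I$ and $Z^*=Z_I^*$. Put
\[
R=D_j+W_k,\qquad Y=(R+Z)^+,\qquad\nu=\mu/q_j,\qquad H(y)=\nu\big((R+y)^+\big).
\]
The variable $R$ is a nondecreasing function of the summands outside $I$, so the pair $(R,Z)$ is NA. The function $H$ is convex and nondecreasing, and $H(y)\le e^y$ by \eqref{cut}.

Since $D_k\le D_j+Z$, we have $Y\ge F_n-F_k\ge\1_A-G_k$. By \eqref{straddle}, $a_k\ge q_j-\eps-\mu(G_I)$. Hence \eqref{diffuse} and \eqref{shao} give
\[
1-o(1)\le\nu(\1_A-G_k)\le\nu(Y)\le\E H(Z)\le\E H(Z^*)\le\E e^{Z^*}=1 .
\]
Using also $\E H(Z)\le\E e^Z\le1$ and the last bound in \eqref{straddle}, we conclude that
\begin{equation}\label{tight}
\nu(|Y-\1_{A_k}|)\to0,\qquad\E e^Z\to1,\qquad\E[e^{Z^*}-H(Z^*)]\to0 .
\end{equation}

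Let $z=|I|+\eta$ and $\chi(y)=\min\{1,(y-z)^+/\eta\}$. For $0<s\le\eta$ the function $y-s\chi(y)$ is nondecreasing. On $A_k$ we have $Y=R+Z$. So by \eqref{shao},
\begin{align*}
\nu(Y\1_{A_k})-s\,\nu(\chi(Z)\1_{A_k})&\le\nu\big((R+Z-s\chi(Z))^+\big)\le\E e^{Z-s\chi(Z)}\\
&\le1-s\,\E[\chi(Z)e^Z]+s^2/2 .
\end{align*}
Here $\nu(Y\1_{A_k})\to1$. Pass to the limit using \eqref{tight}, and then let $s\to0$. We obtain
\begin{equation}\label{below}
\nu(\chi(Z)Y)\ge\E[\chi(Z)H(Z)]-o(1).
\end{equation}

On the other hand, $\chi(Z)=0$ unless $Z>z$. Therefore
\[
\chi(Z)Y=\chi(Z)(R+z-1)^++\int_{z-1}^\infty\chi(Z)\1_{\{Z>y\}}\1_{\{R>-y\}}\,dy .
\]
The first term is at most $(Y-1)^+$, whose $\nu$-integral tends to $0$ by \eqref{tight}. By negative association, the $\nu$-integral of the second is at most $\E[\chi(Z)(H(Z)-H(z-1))]$. Comparison with \eqref{below} gives
\begin{equation}\label{prod}
H(z-1)\,\E\chi(Z)\to0 .
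\end{equation}

We claim that $H(z-1)$ stays away from $0$. Suppose that it tends to $0$ along a subsequence. By convexity, $H(y)\le H(z-1)+(y-z+1)^+e^z$ for $y\le z$. Hence, for $y\le z-\eta/2$,
\[
H(y)\le H(z-1)+(1-\eta/2)e^{\eta/2}e^y .
\]
Since $(1-\eta/2)e^{\eta/2}<1$, \eqref{tight} forces $\E[e^{Z^*}\1_{\{Z^*\le z-\eta/2\}}]\to0$. But then
\[
e^{-|I|/2}=\E e^{Z^*/2}\le o(1)+e^{-(z-\eta/2)/2}\,\E e^{Z^*}=o(1)+e^{-|I|/2-\eta/4},
\]
which is impossible because $|I|\le1$. So \eqref{prod} yields $\E\chi(Z)\to0$.

To pass from $Z$ to $Z^*$, fix a smooth $\chi_0$ with values in $[0,1]$ that vanishes on $(-\infty,\eta]$ and equals $1$ on $[2\eta,\infty)$. For some $K'$ depending only on $\eta$, the function $K'e^y-\chi_0(y-z)$ is nonnegative, nondecreasing and convex. By \eqref{shao} and \eqref{tight},
\[
\PP(Z^*\ge|I|+3\eta)\le\E\chi_0(Z^*-z)\le\E\chi(Z)+K'(1-\E e^Z)\to0 .
\]
Since $\eta$ is arbitrary, this proves \eqref{degen}.

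Now take the $\kappa$-partition of $I$, with $\kappa\le\eta$ and $K_\eta\kappa\le1/2$. It has a bounded number of pieces. By \eqref{ott} and \eqref{degen},
\[
\PP(B^*_{J_r}\ge3\eta)\le2\,\PP(Z^*_{J_r}\ge2\eta)\to0 .
\]
Apply \eqref{degen} also to the part of $I$ preceding each $J_r$. It follows that $\PP(B_I^*\ge|I|+4\eta)\to0$. The same holds for the sub-blocks of $I$. So, for each $\eta>0$,
\begin{equation}\label{maxdeg}
\rho_I(|I|+\eta)\to0\quad\text{uniformly over }I\subset(0,m]\text{ with }|I|\le1 .
\end{equation}

\medskip
\emph{Step 4: summation over blocks.} Fix $\kappa\in(0,1)$ and take the $\kappa$-partition of $(0,m]$. Write $J_r=(j_r,k_r]$. The closed intervals $[j_r,k_r]$ partition $[0,m]$, and $t_{j_{r+1}}-t_{j_r}>\kappa$. We first show that
\begin{equation}\label{occ}
\sum_r\phi_{J_r}(0)\le K''\qquad\text{with }K''=1+(1-e^{-\kappa/2})^{-1}.
\end{equation}
Since $D_j\le S_j-u$, \eqref{shao} gives $\phi_{J_r}(0)\le e^u\,\E(\max_{j_r\le l\le k_r}S_l^*-u)^+$. So the sum in \eqref{occ} is at most $e^u\int_u^\infty\E N_y\,dy$, where $N_y$ is the number of intervals $[j_r,k_r]$ in which $S^*$ exceeds $y$.

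Let $\sigma$ be the first time that $S^*$ exceeds $y$, and suppose that $\sigma$ lies in interval number $r$. The process $\exp\{(S_l^*+t_l)/2\}$ is a martingale. By Ville's inequality, the conditional probability that $S^*$ exceeds $y$ in interval number $r+1+i$, where $i\ge0$, is at most $e^{(S_\sigma^*-y)/2}e^{-i\kappa/2}$. Since $e^{S_l^*}$ is also a martingale,
\[
\E N_y\le K''\,\E[e^{S_\sigma^*-y}\1_{\{\sigma\le m\}}]\le K''e^{-y}.
\]
This proves \eqref{occ}.

By \eqref{over}, \eqref{maxdeg} and \eqref{occ},
\begin{align*}
\sum_r\mu(G_{J_r}>\kappa+3\kappa^2)&\le\kappa^{-2}\sum_r\phi_{J_r}(\kappa+2\kappa^2)\\
&\le\kappa^{-2}\Big(K''\max_r\rho_{J_r}(\kappa+\kappa^2)+2\eps\kappa^{-2}\Big)\to0 .
\end{align*}
By Lemma \ref{L3}, $\mu(\max_ig_i>\kappa^2)\le2\eps\kappa^{-4}\to0$. Finally, by \eqref{straddle} and \eqref{diffuse},
\[
\mu(A_m)\le a_{m+1}+\mu(g_{m+1})+4\sqrt\eps\le\gamma+o(1).
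\]

Thus, on $A$ and outside a set of $\mu$-measure at most $\gamma+o(1)$, we have $\tau\le m$, and $G$ increases by at most $\kappa+4\kappa^2$ on each group $J_r\cup\{i_r\}$ and on $J_N$. The indices from $\tau_v$ to $\tau$ meet at most $\Delta_v/\kappa+2$ of these groups, and $G_\tau-G_{\tau_v-1}\ge v$. Hence
\[
v\le(\Delta_v+2\kappa)(1+4\kappa).
\]
For small $\kappa$ this implies $\Delta_v\ge v-\eta_0$. Letting $\gamma\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P3}]
For the lower bound, let $n\to\infty$ in \eqref{lower} and recall that $\eta$ is arbitrary.

For the upper bound, take any family of sequences with $x\to\infty$. We must show that $\liminf x^2\eps\ge\pi^2/2$, so we may assume $\eps\le5x^{-2}$. Fix $\eta>0$; implied constants may depend on it. Put $\ell=(1+\eta)x$.

First, the crossing occurs by clock time $\ell$. Let $k$ be the first index with $t_k>\ell$, if there is one. On $A\cap\{t_\tau>\ell\}$ we have $S_k+W_k\ge x$. By \eqref{cut}, $\PP(W_k\ge y)\le e^{1-y}$, so $\E e^{W_k/2}\le2\sqrt e$. By negative association,
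\begin{equation}\label{range}
\mu(A\cap\{t_\tau>\ell\})\le e^{x-1}e^{-x/2}\,\E e^{S_k/2}\,\E e^{W_k/2}\le2e^{-\eta x/2}\to0 .
\end{equation}

Next we bend the boundary. Let
\[
\omega=\frac\pi{(1+2\eta)x},\qquad\delta=\omega\tan\frac{\omega\ell}2,\qquad c(t)=\delta+\omega\tan\big(\omega(\min(t,\ell)-\ell/2)\big).
\]
The function $c$ is nondecreasing, $c(0)=0$, and $c\le2\delta=O(x^{-1})$. On $[0,\ell]$,
\begin{equation}\label{ric}
c'=\omega^2+(c-\delta)^2,\qquad c''=O(x^{-3}).
\end{equation}
Put $c_k=c(t_k)$. Let $\bar F_k,\bar D_k$ be the processes \eqref{rec} for $(X_k)$ at level $u+\delta$. Let $\tilde F_k,\tilde D_k$ be those for the NA sequence $(X_k+c_k-c_{k-1})$ at the same level. Since $c_k\ge0$, we have $\tilde F_k\ge\bar F_k$, and hence $\tilde D_k\le\bar D_k+c_k$. Summing \eqref{step} for the shifted sequence and applying \eqref{cut} to the original one, we get
\begin{align}
\mu(\tilde F_n)&\le e^{-\delta}+\sum_{k=1}^n(e^{c_k-c_{k-1}}-1)\,\mu(e^{\tilde D_{k-1}})\notag\\
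&\le e^{-\delta}+\sum_{k=1}^n(e^{c_k}-e^{c_{k-1}})\big(e^{-\delta}-\mu(\bar F_{k-1})\big).\label{bend}
\end{align}
On $A$ we have $\tilde F_n\ge1-\delta+c_\tau$ and $\bar F_{k-1}\ge\int_0^{1-\delta}\1_{\{\tau_v<k\}}\,dv$. With $\zeta=e^{-\delta}-(1-\delta)(1-\eps)$, the second bound gives
\[
e^{-\delta}-\mu(\bar F_{k-1})\le\zeta+\mu\Big(\1_A\int_0^{1-\delta}\1_{\{\tau_v\ge k\}}\,dv\Big).
\]
Substituting into \eqref{bend} and telescoping, we obtain
\begin{equation}\label{key}
\mu(\1_AU)\le\zeta e^{c_n}=\eps+\frac{\delta^2}2+O(x^{-3}),\qquad U:=c_\tau-\int_0^{1-\delta}(e^{c_{\tau_v}}-1)\,dv .
\end{equation}

Since $e^{c_{\tau_v}}\le e^{c_\tau}-(c_\tau-c_{\tau_v})$, Taylor's formula gives
\[
U\ge\frac{\delta^2}2-\frac{(c_\tau-\delta)^2}2+\int_0^{1-\delta}(c_\tau-c_{\tau_v})\,dv-O(x^{-3}).
\]
In particular, $U\ge-O(x^{-2})$ on all of $A$. When $t_\tau\le\ell$, \eqref{ric} gives
\[
c_\tau-c_{\tau_v}\ge\big(\omega^2+(c_\tau-\delta)^2\big)\min(v,\Delta_v)-O(x^{-3}).
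\]
The terms in $(c_\tau-\delta)^2$ then cancel, and
\[
U\ge\frac{\delta^2}2+\frac{\omega^2}2-O(x^{-2})\int_0^1(v-\Delta_v)^+dv-O(x^{-3}).
\]
By Lemma \ref{L4} and dominated convergence, $\mu\big(\1_A\int_0^1(v-\Delta_v)^+dv\big)\to0$. Together with \eqref{range}, this yields
\[
\mu(\1_AU)\ge\frac{\delta^2}2+\frac{\omega^2}2-o(x^{-2}).
\]
By \eqref{key}, $\eps\ge\omega^2/2-o(x^{-2})$. Letting $\eta\to0$ proves \eqref{main}.
\end{proof}

\subsection{Chernoff type inequalities}

We now return to the setting of \cite{Zhang}.

\begin{proposition}\label{P4}
Let $X_1,\dots,X_n$ be NA, let $\theta>0$, and assume that the sums $\psi_k=\sum_{i\le k}\ln\E e^{\theta X_i}$ are finite. Then, for every real $x$,
\begin{equation}\label{moving}
\PP\big(\theta S_k-\psi_k\ge x\text{ for some }1\le k\le n\big)\le C(x)e^{-x}.
\end{equation}
Consequently, if $\Psi\ge\max_k\psi_k$ and $x=\theta y-\Psi$, then
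\begin{equation}\label{flat}
\PP\big(\max_{1\le k\le n}S_k\ge y\big)\le C(x)e^{-x}.
\end{equation}
If \eqref{moving} is to hold for all $n$ and all large $x$, then $C(x)$ cannot be replaced by $e(1-\beta x^{-2})$ with $\beta>\pi^2/2$. This remains true for bounded centered variables.
\end{proposition}

\begin{remark}
We add three comments.
\begin{itemize}
\item[1.] Inequality \eqref{flat} replaces the exponential terms $(1-\alpha)^{-1}e^{-\alpha x}$ of \cite{Zhang} by $C(x)e^{-x}$. For example, for centered NA variables with $m_i\le X_i\le M_i$, it holds with Hoeffding's exponent $x=2y^2/\sum_i(M_i-m_i)^2$.
\item[2.] The optimality statement concerns \eqref{moving}. We do not claim that $C(x)$ is optimal in \eqref{flat} for centered variables, or under a particular moment condition such as Bernstein's.
\item[3.] Some prefactor is needed in \eqref{flat}, even for bounded centered variables. Let $X_1$ be a fair sign and $X_2=-2X_1$. This pair is NA, and $\max(S_1,S_2)=1$ surely. In particular, the form of Rio's inequality stated without a prefactor in \cite[Section 2.5]{Zhang} fails, since it bounds this probability by $(5/6)^{11\alpha/20}<1$.
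\end{itemize}
\end{remark}

\begin{proof}
The variables $\theta X_i-\ln\E e^{\theta X_i}$ are NA and have exponential moment $1$. This gives \eqref{moving}, and \eqref{flat} follows.

For the last assertion, take $\theta=1$ and the finitely valued sequences of Proposition \ref{P1}. They satisfy $\psi_k\le0$, so $S_k-\psi_k\ge S_k$. Centering the summands does not change $S_k-\psi_k$. The assertion now follows from \eqref{lower}, with $\eta$ small and $n\to\infty$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AY} J. Az\'ema, M. Yor. Une solution simple au probl\`eme de Skorokhod. \emph{S\'eminaire de Probabilit\'es XIII}, Lecture Notes in Math. 721, Springer, 1979, 90--115.
\bibitem{Ben} V. Bentkus. On Hoeffding's inequalities. \emph{Ann. Probab.}, 2004, 32: 1650--1673.
\bibitem{BD} \'E. Brunet, B. Derrida. Shift in the velocity of a front due to a cutoff. \emph{Phys. Rev. E}, 1997, 56: 2597--2604.
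\bibitem{CRW} Z. Chi, A. Ramdas, R. Wang. Multiple testing under negative dependence. arXiv:2212.09706.
\bibitem{Har} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 1960, 56: 13--20.
\bibitem{JP} K. Joag-Dev, F. Proschan. Negative association of random variables with applications. \emph{Ann. Statist.}, 1983, 11: 286--295.
\bibitem{Mat} P. Matu\l a. A note on the almost sure convergence of sums of negatively dependent random variables. \emph{Statist. Probab. Lett.}, 1992, 15: 209--213.
\bibitem{Ming} J. Ming, A. Ramdas, Y. Shen, R. Wang, I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329.
\bibitem{Pin} I. Pinelis. Optimal tail comparison based on comparison of moments. \emph{High Dimensional Probability}, Progr. Probab. 43, Birkh\"auser, 1998, 297--314.
\bibitem{Shao} Q.-M. Shao. A comparison theorem on moment inequalities between negatively associated and independent random variables. \emph{J. Theoret. Probab.}, 2000, 13: 343--356.
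\bibitem{SW} G. R. Shorack, J. A. Wellner. \emph{Empirical Processes with Applications to Statistics}. Wiley, 1986.
\bibitem{Su} C. Su, L. Zhao, Y. Wang. Moment inequalities and weak convergence for negatively associated sequences. \emph{Sci. China Ser. A}, 1997, 40: 172--182.
\bibitem{Ville} J. Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\bibitem{LXZ} L.-X. Zhang. Maximal inequalities and a law of the iterated logarithm for negatively associated random fields. arXiv:math/0610511.
\bibitem{Zhang} W. Zhang. Some deviation inequalities for sums of negatively associated random variables. arXiv:2005.01949.
\end{thebibliography}

\end{document}
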